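# Core-Stable Federated PCA on the Grassmann Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Principal Component Analysis (PCA) gives a network of devices one $k$-dimensional model of normal traffic. Existing methods minimize a sum of reconstruction errors, which on non-i.i.d. data can underserve even a large majority of the devices. We prove that, for arbitrary data on any number of devices, there is a $k$-dimensional subspace that no $\ell$-dimensional subspace beats on an $\ell/(k-\sqrt{2k})$ fraction of the devices, for any $\ell$. Errors are compared exactly, with no approximation factor. Thus $\sqrt{2k}$ spare dimensions suffice to place the shared model in the core: no coalition can do better with its proportional share of the remaining dimensions. Without spare dimensions the core can be empty for every $k\ge2$. Our proof is a local search on the Grassmann manifold, FedPS, which starts anywhere and takes polynomially many steps. For anomaly detection, the same subspace competes with every lower-rank detector at every threshold and under every bounded monotone loss.

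## I. Introduction

Intrusion detection in the Internet of Things (IoT) must run on small devices that see very different traffic and cannot pool their records. Subspace detectors suit these constraints. They describe normal traffic by a low-dimensional subspace and flag records that lie far from it [1]. Nguyen et al. [2] learn such a subspace in a federated manner, by consensus optimization on the Grassmann manifold. Their aim is a common representation of non-i.i.d. data.

This raises a question that precedes any convergence analysis: *what can one shared subspace promise to devices whose data have nothing in common?* The usual objective promises little, even at its global optimum. Suppose a $1-\delta$ fraction of the devices hold the vector $\mathbf e_1$, and the rest are divided equally among
$$(\mathbf e_1+\mathbf e_2)/\sqrt2,\quad \mathbf e_3,\ \dots,\ \mathbf e_{k+1}.$$
For small $\delta$, the principal $k$-dimensional subspace does not contain $\mathbf e_1$. Almost all devices would be strictly better off with a single line.

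A natural requirement is that a group forming an $\ell/k$ fraction of the network should be unable to improve the lot of all its members with $\ell$ dimensions of its own. In cooperative game theory this requirement is called the *core*. The classical existence proofs need convexity, which the Grassmann manifold lacks. General theorems for nonconvex outcomes lose a constant factor in the number of dimensions.

We show that for PCA the loss is of lower order. The contributions are as follows.

- **Existence.** For all data and all $k\ge3$, some $k$-dimensional subspace $P$ satisfies
$$\text{fraction of devices that strictly prefer }L\text{ to }P\ <\ \frac{\dim L}{k-\sqrt{2k}}$$
for every nonzero subspace $L$ (Theorem 2). The bound is independent of the number of devices, the ambient dimension and the spectrum.
- **Computation.** FedPS attains this bound, up to an arbitrarily small slack, for all devices whose relative error exceeds $\varepsilon$. Its iteration count is polynomial in $\log(1/\varepsilon)$ and the other parameters (Theorem 1).
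- **Tightness.** The denominator cannot be replaced by $k$ (Theorem 3). A lottery over subspaces does achieve $k$ (Corollary 3).
- **Anomaly detection.** One subspace satisfies an oracle inequality with leading constant one for all bounded monotone losses at once (Corollary 1). The stability bound survives client sub-sampling (Corollary 2).

Section II reviews earlier work. Section III defines the problem and the algorithm, and Section IV proves the main theorems. Section V gives consequences and lower bounds, and Section VI concludes.

## II. Related Works

### A. Federated and Fair PCA

The algorithms of [2] and their sparse and personalized successors [3], [4] optimize sums of local losses. Fair PCA instead balances the losses of prescribed groups [5]–[7]. For $N$ groups, Tantipongpipat et al. [6] round a semidefinite relaxation without loss using about $\sqrt{2N}$ extra dimensions. That overhead exceeds the model itself when $N\gg k^2$. Here every subset of the clients is protected, and the overhead does not depend on $N$.

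### B. The Core

For divisible public goods, Lindahl equilibria lie in the core [8], [9]. Kroer and Peters [10] compute them by convex programming when the goods have funding caps. By Horn's theorem on the diagonals of projections [11], that setting covers our problem when all local covariance matrices are diagonal. We borrow the language of budgets and payments from this literature.

For indivisible outcomes, the core has been studied in committee elections [12], [13] and clustering [14]. The closest general result is by Jiang, Munagala and Wang [15]. For arbitrary monotone preferences, they obtain stability after dividing every coalition's share by a constant. They also show that this constant must be at least $2$ in general. Later work reduces the upper bound [16]. Taking lines as candidates, these theorems give a constant-factor existence result for subspaces, but no efficient search. Our factor tends to $1$.

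Chaudhury et al. [17] study core stability in federated learning under convexity assumptions. In their definition a coalition's utility is scaled by its size. In ours, its model dimension is scaled.

### C. Robust Subspace Approximation

Bicriteria algorithms for PCA with outliers allow extra dimensions and extra outliers in order to approximate one prescribed objective [18]. Hardt and Moitra [19] recover a subspace that exactly contains more than its proportional share of the points. Our guarantee concerns all distance thresholds simultaneously.

### D. Scaling and Low-Rank Optimization

Two known ideas enter the proof. The first is to reweight data by minimizing a log-determinant, as in the work of Tyler [20], Forster [21], and Gurvits and Samorodnitsky [22]. Nikolov and Singh [23] maximize such a minimum. The second is to average second-order optimality conditions over many directions, as Mei et al. [24] do for low-rank semidefinite programs. The new ingredients are a spectral potential that is linear below a threshold and logarithmic above it, and a matrix certificate that turns its local optimality into stability.

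## III. Problem Formulation

### A. Federated PCA and Its Core

There are $N$ clients with weights $w_i>0$ summing to one. Write $w(S)=\sum_{i\in S}w_i$. Client $i$ holds a nonzero data matrix $X_i$ with $d$ rows, and we put
$$A_i=X_iX_i^\top/\|X_i\|_F^2 .$$
We identify a subspace with its orthogonal projector, so its dimension is its trace. A *contraction* is a symmetric matrix $Q$ with $0\preceq Q\preceq I$. The relative reconstruction error of client $i$ is
$$f_i(Q)=\operatorname{tr}\big(A_i(I-Q)\big).$$
For $Q=UU^\top$ with $U^\top U=I$, this is the local objective of [2] divided by $\|X_i\|_F^2$. The normalization does not change any client's preferences. Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

**Definition.** A subspace $P$ is *$r$-stable* if there is no nonempty set $S$ of clients and subspace $L$ with
$$\dim L\le r\,w(S),\qquad f_i(L)<f_i(P)\quad\text{for all } i\in S.$$
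Such a pair is said to *block* $P$. The *core* consists of the $k$-dimensional $k$-stable subspaces.

### B. FedPS: Local Search on the Grassmann Manifold

**Parameters.** Fix $3\le k<d$ and $\varepsilon,\eta\in(0,1/2)$. Set
$$r=k-\sqrt{2k},\quad p_i=(r-\eta/2)w_i,\quad \tau=\frac{\eta}{8k},\quad \kappa=\frac{\eta}{8d},\quad \theta=\Big(\frac{\eta}{8N\log(2d/\varepsilon)}\Big)^2 .$$
With $C_0$ the absolute constant from Lemma 3, set
$$\Lambda=\frac{C_0k}{\tau^3},\qquad \Lambda_1=\frac{2\Lambda^4}{\theta^3},\qquad t_0=\frac{\kappa}{25k^3\Lambda_1^2}.$$

**The potential.** We use a smoothed version $m$ of $\max\{1,x\}$:
$$m(x)=\frac{1+x+\sqrt{(1-x)^2+4\tau^2}}{2},\qquad g=\frac1m,\qquad F(x)=\int_0^x g .$$
We have $0\le m'\le1$ and $\max\{1,x\}\le m(x)\le\max\{1,x\}+\tau$. Hence, for $x\ge0$,
$$0<g(x)\le1,\qquad \min\{x,1\}-\tau\le xg(x)\le\min\{x,1\},\qquad 2(1+x)g(x)\ge1. \tag{1}$$

Each client keeps one scalar $s_i$. For $U\in\mathbb R^{d\times k}$ with orthonormal columns, write
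$$B_i=e^{s_i}A_i,\qquad B=\sum_iB_i,\qquad M_i=U^\top B_iU,\qquad M=\sum_iM_i .$$
Define
$$\mathcal L(U,s)=\operatorname{tr}F(M)-\sum_ip_is_i+\frac\theta2|s|^2,\qquad \Psi(U)=\min_{s\in\mathbb R^N}\mathcal L(U,s). \tag{2}$$
The function $\Psi$ depends only on the span of $U$. By Lemma 2 below, the minimizer $s(U)$ exists and is unique.

---

**Algorithm 1: Federated PCA with Stability (FedPS)**

1. Choose any $U$ with orthonormal columns $u_1,\dots,u_k$.
2. Compute $s=s(U)$. Rotate the columns of $U$ so that $M$ is diagonal.
3. Let $P$ be the projector onto the range of $(I+B)U$.
4. Find a unit vector $v_0\in\ker P$ such that $(1+\kappa)\,v_0^\top Bv_0\ge v^\top Bv$ for all unit $v\in\ker P$.
5. For each $l\le k$, each nonzero $v\in\{v_0,(I-P)u_l\}$ and both signs, form a trial subspace by replacing $u_l$ with
$$u_l\pm t_0\,v\big/\sqrt{v^\top(I+B)v}.$$
6. If some trial subspace has potential above $\Psi(U)+t_0^3$, let $U$ be an orthonormal basis of it and go to step 2. Otherwise return $P$.

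---

**Communication.** To compute $s(U)$, the coordinator sums the matrices $M_i$ and broadcasts $g(M)$, and each client takes a gradient step in its own $s_i$. Step 3 uses the sum of the matrices $B_iU$. Step 4 can be done by the power method. The coordinator therefore needs only sums of messages of size at most $d\times k$.

## IV. FedPS: Stability and Convergence Analysis

We make no assumption on the data. Let $x_1,\dots,x_k$ be the eigenvalues of $M$, and put
$$g_l=g(x_l),\qquad G=g(M),\qquad D=G-GMG,\qquad \pi_i=\operatorname{tr}(GM_i),\qquad h_i=\theta+\operatorname{tr}(DM_i).$$
By (1), $D\succeq0$.

*Remark 1.* One may read $p_i$ as the budget of client $i$ and $\pi_i$ as its payment. Dimension $l$ collects about $\min\{x_l,1\}$. The budgets total less than $k-\sqrt{2k}$, so some dimensions are underfunded. We show that if an omitted direction has weighted variance at least one, rotating an underfunded dimension toward it increases $\Psi$. When no such direction remains, the payments certify stability.

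### A. A Certificate for All Coalitions

**Lemma 1.** *Let $C\succeq0$ satisfy $\|C\|\le1+\delta$ and $\|C^{1/2}BC^{1/2}\|\le1+\delta$, where $\delta\ge0$. Then, for every set $S$ of clients and every contraction $Q$,*
$$\sum_{i\in S}\operatorname{tr}(B_iC)\le\operatorname{tr}Q+\sum_{i\in S}e^{s_i}f_i(Q)+\delta d .$$

*Proof.* Let $B_S=\sum_{i\in S}B_i$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $T=B_S^{1/2}CB_S^{1/2}$. We have $T\preceq(1+\delta)B_S$. Also, $T$ has the same spectrum as $C^{1/2}B_SC^{1/2}\preceq(1+\delta)I$. So the $j$th eigenvalue of $T$ is at most $(1+\delta)\min\{\lambda_j,1\}$, and
$$\operatorname{tr}(B_SC)\le\sum_j\min\{\lambda_j,1\}+\delta d .$$
In an eigenbasis of $B_S$, the diagonal entries of $Q$ lie in $[0,1]$. Therefore
$$\operatorname{tr}Q+\operatorname{tr}\big(B_S(I-Q)\big)=\sum_j\big(Q_{jj}+\lambda_j(1-Q_{jj})\big)\ge\sum_j\min\{\lambda_j,1\}.\qquad\blacksquare$$

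### B. Bounds for the Reweighting Problem

**Lemma 2.** *For all $U$ and $s$,*
$$\operatorname{diag}(h_1,\dots,h_N)\preceq\nabla_s^2\mathcal L\preceq(k+\theta)I. \tag{3}$$
*At $s=s(U)$,*
$$\pi_i=p_i-\theta s_i\qquad\text{and}\qquad\sum_{l=1}^k(1-x_l)_+^2\ge2+\frac\eta k. \tag{4}$$

*Proof.* Work in an eigenbasis of $M$. For $z\in\mathbb R^N$ put $Z=\sum_iz_iM_i$. The Daleckii–Krein formula for the derivative of a matrix function [25, Ch. V] gives
$$z^\top(\nabla_s^2\mathcal L)z=\sum_i(\theta+\pi_i)z_i^2+\sum_{j,l}\frac{g(x_j)-g(x_l)}{x_j-x_l}Z_{jl}^2 ,$$
where the quotient means $g'(x_j)$ if $x_j=x_l$. Since $g=1/m$ and $0\le m'\le1$, the quotient lies in $[-g_jg_l,0]$. The upper bound in (3) follows because $\pi_i\le\operatorname{tr}(GM)\le k$.

For the lower bound, the last sum is at least $-\operatorname{tr}(GZGZ)$. The numbers $\operatorname{tr}(GM_iGM_j)$ are nonnegative and symmetric in $i,j$. Using $z_iz_j\le(z_i^2+z_j^2)/2$, we get
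$$\operatorname{tr}(GZGZ)=\sum_{i,j}z_iz_j\operatorname{tr}(GM_iGM_j)\le\sum_iz_i^2\operatorname{tr}(GMG\,M_i).$$
This proves (3). In particular, $\mathcal L$ is $\theta$-strongly convex in $s$.

The first identity in (4) is the condition $\nabla_s\mathcal L=0$. If $s_i\le-1$, it gives $\theta\le\pi_i\le\operatorname{tr}B_i=e^{s_i}$. Hence $s_i\ge-\log(1/\theta)$ in all cases, and
$$\sum_lx_lg_l=\sum_i\pi_i\le r-\frac\eta2+N\theta\log\frac1\theta\le r-\frac{3\eta}8 .$$
The last step uses $\theta\log(1/\theta)\le\sqrt\theta$. By (1),
$$\sum_l(1-x_l)_+\ge k-\sum_lx_lg_l-k\tau\ge\sqrt{2k}+\frac\eta4 .$$
The Cauchy–Schwarz inequality now gives $\sum_l(1-x_l)_+^2\ge2+\eta/\sqrt{2k}\ge2+\eta/k$. $\blacksquare$

### C. Bound on the Change of the Potential

Fix $U$ and $s=s(U)$, with $M$ diagonal. Call a vector $v$ *admissible* if
$$U^\top(I+B)v=0,\qquad v^\top(I+B)v=1 .$$
Every normalized direction in step 5 is admissible. For such a vector, put
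$$a=|v|^2,\qquad b=v^\top Bv=1-a,\qquad y=U^\top v,\qquad c_i=U^\top B_iv .$$
Then $|y|\le1$. Since $B_i\succeq0$, the entries of $c_i$ satisfy
$$c_{il}^2\le(v^\top B_iv)\,(M_i)_{ll}. \tag{5}$$

Fix a column $l$ and let $U_t=U+tv\mathbf e_l^\top$. For $z\in\mathbb R^N$ and an auxiliary variable $\zeta\in\mathbb R^k$, define
$$W=U_t^\top\Big(I+\sum_ie^{z_i}B_i\Big)U_t,\qquad K=I+t(\zeta\mathbf e_l^\top+\mathbf e_l\zeta^\top)+at^2\mathbf e_l\mathbf e_l^\top,$$
$$\Phi(t,z,\zeta)=\operatorname{tr}F\big(K^{-1/2}WK^{-1/2}-I\big).$$
When $\zeta=y$ we have $K=U_t^\top U_t$. Thus $\Phi(t,z,y)$ is the first term of (2), evaluated at the span of $U_t$ and the weights $s+z$.

The entries of $B$ can be exponentially large. The next lemma shows that this does not affect smoothness along admissible moves.

**Lemma 3.** *For a sufficiently large absolute constant $C_0$, the second and third derivatives of $\Phi$ have norm at most $\Lambda$ whenever $|t|,|z|\le1/\Lambda$ and $|\zeta|\le1$.*

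*Proof.* Write $F(x)=\log(1+x)+F_0(\omega)$ with $\omega=1/(1+x)$. Then $F_0(1)=0$, and differentiation gives
$$F_0'(\omega)=\frac{4\big((1+\tau^2)\omega-1\big)}{(1+\sigma(\omega))^2},\qquad \sigma(\omega)=\sqrt{(1-2\omega)^2+4\tau^2\omega^2}.$$
With $\omega_0=1/(2+2\tau^2)\ge1/4$, we have
$$\sigma^2=4(1+\tau^2)\big[(\omega-\omega_0)^2+\tau^2\omega_0^2\big].$$
This has positive real part when $|\operatorname{Im}\omega|<\tau/4$, so there $|1+\sigma|\ge1$. Hence $F_0$ is holomorphic, and bounded by an absolute constant, within distance $\tau/8$ of $[0,1]$.

Now let $t,z,\zeta$ be complex, with $\rho=|t|+\|z\|_\infty$ small and $|\zeta|\le2$. Put $H=I+B$ and $W_0=U^\top HU\succeq I$. The matrix $H^{1/2}U_tW_0^{-1/2}$ is within $|t|$ of a real isometry. Since $\sum_iH^{-1/2}B_iH^{-1/2}\preceq I$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_i(e^{z_i}-1)H^{-1/2}B_iH^{-1/2}\Big\|\le\max_i|e^{z_i}-1| .$$
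Consequently, with absolute implied constants,
$$W=W_0^{1/2}(I+E)W_0^{1/2},\qquad \|E\|=O(\rho),\qquad \|K-I\|=O(\rho),\qquad \|W^{-1}K-W_0^{-1}\|=O(\rho).$$
The matrix $W_0^{-1}$ is real symmetric with spectrum in $[0,1]$. So for $\rho\le c\tau$, with $c$ a small absolute constant, the spectrum of $W^{-1}K$ lies within $\tau/8$ of $[0,1]$. On this domain
$$\Phi-\log\det W_0=\operatorname{tr}\log(I+E)-\operatorname{tr}\log K+\operatorname{tr}F_0(W^{-1}K)$$
is holomorphic and has size $O(k)$. Cauchy's estimates bound its second and third derivatives by $O(k/\tau^3)$ on the smaller domain in the statement. $\blacksquare$

**Lemma 4.** *Define*
$$q_l=g_l(b-ax_l)-2g_l^2\sum_i\frac{c_{il}^2}{h_i}.$$
*Then $q_l\ge-\Lambda_1$. For $|t|\le\theta/\Lambda^2$,*
$$\Psi(\operatorname{span}U_t)-\Psi(U)\ge-2(1+x_l)g_l\,y_l\,t+(q_l-\Lambda_1|y|)\,t^2-\Lambda_1|t|^3. \tag{6}$$

*Proof.* By (1) and (5), $q_l\ge-1-2/\theta\ge-\Lambda_1$.

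Let $s+z$ be the minimizer of $\mathcal L$ for the span of $U_t$. For that subspace, the gradient of $\mathcal L$ at $s$ has norm at most $\Lambda|t|$, by Lemma 3. Strong convexity gives $|z|\le\Lambda|t|/\theta\le1/\Lambda$. Hence $\xi=(t,z)$ satisfies $|\xi|\le2\Lambda|t|/\theta$. We expand $\mathcal L$ to second order in $\xi$.

**Linear term.** The term in $z$ vanishes because $s=s(U)$. At $z=0$, admissibility gives $W=I+M+t^2\mathbf e_l\mathbf e_l^\top$. Therefore
$$\partial_t\Phi(0,0,y)=-\operatorname{tr}\big(G(I+M)(y\mathbf e_l^\top+\mathbf e_ly^\top)\big)=-2(1+x_l)g_ly_l .$$

**Error terms.** The Taylor remainder is at most $\Lambda|\xi|^3/6\le\Lambda_1|t|^3$. Replacing $\zeta=y$ by $\zeta=0$ in the quadratic term changes it by at most $\Lambda|y||\xi|^2/2\le\Lambda_1|y|t^2$.

**Quadratic term.** At $\zeta=0$, up to terms of order three in $(t,z)$,
$$K^{-1/2}WK^{-1/2}-I=\sum_ie^{z_i}M_i+t\sum_iz_i(c_i\mathbf e_l^\top+\mathbf e_lc_i^\top)+t^2(b-ax_l)\mathbf e_l\mathbf e_l^\top .$$
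The last two terms are already of second order, so they contribute their traces against $G$. The terms involving only $z$, including the regularizer, are bounded below by (3). The quadratic term of $\mathcal L$ is therefore at least
$$t^2g_l(b-ax_l)+2tg_l\sum_iz_ic_{il}+\frac12\sum_ih_iz_i^2 .$$
Its minimum over $z$ is $q_lt^2$. $\blacksquare$

### D. Existence of an Ascent Direction

This is the step that uses the $\sqrt{2k}$ spare dimensions.

**Lemma 5.** *If $v$ is admissible and $v^\top Bv\ge|v|^2$, then $q_l\ge\eta/(4k^2)$ for some $l$.*

*Proof.* Put $\delta_l=(1-x_l)_+$. By (1), $g_l\delta_l\le g_l(1-x_lg_l)=D_{ll}$. So (5) gives, for every client $i$,
$$\sum_lg_l\delta_lc_{il}^2\le(v^\top B_iv)\operatorname{tr}(DM_i)\le(v^\top B_iv)\,h_i .$$
The hypothesis says $b\ge a$. Hence $b\ge1/2$ and $\delta_l(b-ax_l)\ge b\delta_l^2$. Using (4),
$$\sum_l\frac{\delta_l}{g_l}\,q_l\ \ge\ b\sum_l\delta_l^2-2\sum_iv^\top B_iv\ =\ b\Big(\sum_l\delta_l^2-2\Big)\ \ge\ \frac{\eta}{2k}.$$
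Each coefficient $\delta_l/g_l$ lies in $[0,2]$, and the claim follows. $\blacksquare$

### E. Convergence to a Stable Subspace

**Theorem 1.** *From any initial point, FedPS stops after $\operatorname{poly}(N,d,1/\eta,\log(1/\varepsilon))$ iterations. Its output is a $k$-dimensional subspace $P$ such that, for every contraction $Q$,*
$$w\big(\{i:\ f_i(Q)<f_i(P)\ \text{ and }\ f_i(P)>\varepsilon\}\big)\le\frac{\operatorname{tr}Q+\eta}{k-\sqrt{2k}}. \tag{7}$$

*Proof.* **Number of iterations.** Since $0\le F(x)\le x$ for $x\ge0$, we have $-k^2/(2\theta)\le\Psi\le N$. Each move gains more than $t_0^3$. There are thus at most $(N+k^2/(2\theta))/t_0^3$ moves, which is polynomial as claimed.

**Consequences of stopping.** Consider the last iteration and a pair $(v,l)$ tested in step 5, with $v$ normalized to be admissible. Choose the sign of $t=\pm t_0$ that makes the linear term of (6) nonnegative. By (1) and the stopping rule,
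$$|y_l|t_0+(q_l-\Lambda_1|y|)t_0^2-\Lambda_1t_0^3\le t_0^3 .$$
Since $q_l\ge-\Lambda_1$ and $|y|\le1$, it follows that
$$|y_l|\le4\Lambda_1t_0,\qquad q_l\le\Lambda_1|y|+2\Lambda_1t_0. \tag{8}$$

The direction $v_0$ is tested with every $l$. For this direction, (8) gives $|y|\le4\sqrt k\Lambda_1t_0$, and then
$$q_l\le6k\Lambda_1^2t_0<\frac{\eta}{4k^2}\quad\text{for all }l.$$
By Lemma 5, $v_0^\top Bv_0<1$. If $V$ is an orthonormal basis of $\ker P$, step 4 now gives
$$V^\top BV\preceq(1+\kappa)I. \tag{9}$$

If $(I-P)u_l\ne0$, then by (9) its admissible multiple has $y_l\ge|(I-P)u_l|/2$. So (8) gives
$$\|V^\top U\|\le8\sqrt k\Lambda_1t_0\le\kappa. \tag{10}$$

**The certificate.** Put $J=[\,V,\ UG^{1/2}\,]$ and $C=JJ^\top=I-P+UGU^\top$. By the definition of $P$, we have $V^\top BU=-V^\top U$. With $R=V^\top UG^{1/2}$,
$$J^\top J=\begin{pmatrix}I&R\\R^\top&G\end{pmatrix},\qquad J^\top BJ=\begin{pmatrix}V^\top BV&-R\\-R^\top&GM\end{pmatrix}.$$
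By (1), (9) and (10), both matrices have norm at most $1+2\kappa$. Their norms equal $\|C\|$ and $\|C^{1/2}BC^{1/2}\|$, so Lemma 1 applies with $\delta=2\kappa$.

Let $S$ be the set in (7). Since $\operatorname{tr}(B_iC)=e^{s_i}f_i(P)+\pi_i$, Lemma 1 yields
$$\sum_{i\in S}\pi_i\le\operatorname{tr}Q+\sum_{i\in S}e^{s_i}\big(f_i(Q)-f_i(P)\big)+2\kappa d\le\operatorname{tr}Q+\frac\eta4 .$$
For $i\in S$, (9) gives $e^{s_i}\varepsilon\le\operatorname{tr}(V^\top B_iV)\le2d$. By (4), $\pi_i\ge p_i-\theta\log(2d/\varepsilon)$. Summing over $S$,
$$(r-\eta/2)\,w(S)\le\operatorname{tr}Q+\frac\eta4+\frac\eta8 ,$$
which implies (7). $\blacksquare$

*Remark 2.* We work in real arithmetic and treat $s(U)$ and the $k\times k$ diagonalizations as exact. An iteration solves at most $4k+1$ problems of the form (2). By (3), each has condition number at most $1+k/\theta$, so gradient descent solves it at a linear rate.

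**Theorem 2.** *Let $3\le k<d$. For all data and weights there is a $k$-dimensional subspace $P$ with the following property. If $S$ is nonempty and a contraction $Q$ satisfies $f_i(Q)<f_i(P)$ for all $i\in S$, then*
$$\operatorname{tr}Q>(k-\sqrt{2k})\,w(S).$$
*In particular, $P$ is $(k-\sqrt{2k})$-stable.*

*Proof.* Run FedPS with $\varepsilon=\eta=1/n$ and call the output $P_n$. The Grassmann manifold is compact, so a subsequence converges to some $P$.

Let $S$ and $Q$ be as in the statement. For some $\delta\in(0,1)$, the contraction $(1-\delta)Q$ is still strictly better than $P$ for every member of $S$. Also $f_i(P)>0$ on $S$. Far enough along the subsequence, $S$ is therefore contained in the set (7) formed from $P_n$ and $(1-\delta)Q$. In the limit,
$$0<r\,w(S)\le(1-\delta)\operatorname{tr}Q<\operatorname{tr}Q.\qquad\blacksquare$$

## V. Consequences and Tightness

### A. Anomaly Detection

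**Corollary 1.** *Let $P$ be the subspace of Theorem 2. For all nondecreasing functions $\phi_i:[0,1]\to[0,1]$,*
$$\sum_iw_i\phi_i\big(f_i(P)\big)\le\inf_L\Big\{\sum_iw_i\phi_i\big(f_i(L)\big)+\frac{\dim L}{k-\sqrt{2k}}\Big\}.$$

*Proof.* Fix $L$. A client with $f_i(P)\le f_i(L)$ contributes no more on the left than on the right. Any other client contributes at most $w_i$ more. Theorem 2 bounds the total weight of those clients. $\blacksquare$

To apply this to detection, treat each training record as a client. Let $\phi_i$ indicate that a normal record exceeds its alarm threshold, and let $\phi_i=0$ for all other records. Among $N$ training records, $P$ then raises at most $N\ell/(k-\sqrt{2k})$ more false alarms than the best rank-$\ell$ detector.

This holds for all thresholds at once, including thresholds that differ between devices. It also holds whatever the other records contain, so it covers poisoned training data. The cost of the larger rank is small when $k\ll d$: the mean score of an isotropic unit anomaly falls from $1-\ell/d$ to $1-k/d$.

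### B. Client Sub-Sampling

**Corollary 2.** *Draw $n$ clients independently according to $w$ and run FedPS on them with equal weights. With probability at least $1-\beta$, every subspace $L$ satisfies*
$$w\big(\{i: f_i(L)<f_i(P),\ f_i(P)>\varepsilon\}\big)\le\frac{\dim L+\eta}{k-\sqrt{2k}}+O\bigg(\sqrt{\frac{dk+\log(1/\beta)}{n}}\bigg).$$

*Proof.* The claim is trivial if $\dim L>k$. Otherwise, describe $L$ and $P$ by two $d\times k$ matrices, padding with zero columns if needed. Membership of a client in the displayed set is decided by the signs of two quadratic polynomials in these $2dk$ parameters. Such a class has VC dimension $O(dk)$ [26].

For a class of VC dimension $\nu$, all empirical frequencies are within $O(\sqrt{(\nu+\log(1/\beta))/n})$ of their probabilities, except with probability $\beta$ [27]. Combine this with Theorem 1 on the sample. $\blacksquare$

### C. Lotteries over Subspaces

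**Corollary 3.** *For every $1\le k<d$ there is a random $k$-dimensional subspace $P$ with the following property. If $S$ is nonempty and a contraction $Q$ satisfies $f_i(Q)<\mathbb Ef_i(P)$ for all $i\in S$, then $\operatorname{tr}Q>k\,w(S)$.*

*Proof.* Apply Theorem 2, with rank $kn$, to the matrices $I_n\otimes A_i/n$. Let $\bar P_n$ be the average of the $n$ diagonal blocks of the resulting projector. It is a contraction of trace $k$, and the error of client $i$ in the enlarged problem is $f_i(\bar P_n)$.

Let $\bar P$ be a limit point of these matrices. Its vector of eigenvalues is a convex combination of $0/1$ vectors with $k$ ones. Hence $\bar P=\mathbb EP$ for a random rank-$k$ projector $P$.

Given $S$ and $Q$, choose $\delta\in(0,1)$ so that $(1-\delta)Q$ still improves on $\bar P$ throughout $S$. For large $n$ in the subsequence, Theorem 2 applied to $I_n\otimes(1-\delta)Q$ gives
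$$n(1-\delta)\operatorname{tr}Q>(kn-\sqrt{2kn})\,w(S).$$
Divide by $n$ and pass to the limit. $\blacksquare$

### D. Spare Dimensions Are Necessary

The ratio $\ell/k$ is the correct leading term for every $1\le\ell<k$. Let $N\gg k^2$ equally weighted clients hold the standard basis vectors of $\mathbb R^N$. For any rank-$k$ projector, the $\lceil\ell N/k\rceil-1$ smallest diagonal entries are below one and sum to less than $\ell$. Every vector in $[0,1]^N$ with sum $\ell$ is the diagonal of a rank-$\ell$ projector [11]. So some $\ell$-dimensional subspace is strictly better for all these clients.

In that example the core is nonempty. A small perturbation can destroy it.

**Theorem 3.** *For every $k\ge2$ there are $3k$ equally weighted clients, each holding one vector in $\mathbb R^{k+4}$, for which the core is empty.*

*Proof.* Any three clients are entitled to one dimension.

**The case $k=2$.** Index six clients by the edges of the complete graph $K_4$. Let $E$ be its signed $4\times6$ incidence matrix. The matrix $E^\top E$ equals $4I$ on the range of $E^\top$ and vanishes on its orthogonal complement. For $\delta>0$ put $\Gamma=I+\delta E^\top E$, and give client $i$ the $i$th column $X_i$ of $\Gamma^{1/2}$.

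Suppose the core is nonempty for a sequence $\delta\to0$. Choose orthonormal bases $U\in\mathbb R^{6\times2}$ of planes in the core, and pass to a subsequence with $U\to U_0$. Put $\gamma_i=|U^\top X_i|^2$, so that
$$\sum_i\gamma_i=2+\delta\|EU\|_F^2. \tag{11}$$

Let $S$ be a triple, $\Gamma_S$ the corresponding principal submatrix, and $\sigma\in\mathbb R^S$. The shortest vector $v$ with $v^\top X_i=\sigma_i$ for all $i\in S$ has $|v|^2=\sigma^\top\Gamma_S^{-1}\sigma$. Take $\sigma_i=\pm\sqrt{\gamma_i}$. If $|v|<1$, we could increase every $|\sigma_i|$ slightly while keeping $|v|\le1$, and the line through $v$ would block. Thus, for all triples and all signs,
$$\sigma^\top\Gamma_S^{-1}\sigma\ge1. \tag{12}$$

Since $\Gamma_S^{-1}\preceq I$, every triple has $\sum_{i\in S}\gamma_i\ge1$. Applying this to complementary triples and using (11), we see that every triple sum tends to $1$. Hence $\gamma_i\to1/3$ for all $i$, and every row of $U_0$ has squared norm $1/3$.

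Now let $S$ consist of the three edges at a vertex $j$, and choose $\sigma_i=E_{ji}\sqrt{\gamma_i}$. Write $E_S$ for the corresponding columns of $E$. Then
$$|E_S\sigma|^2=\Big(\sum_{i\in S}\sqrt{\gamma_i}\Big)^2+\sum_{i\in S}\gamma_i\longrightarrow4 .$$
Since $\Gamma_S^{-1}=I-\delta E_S^\top E_S+O(\delta^2)$, inequality (12) gives
$$\sum_{i\in S}\gamma_i\ge1+4\delta-o(\delta).$$
Sum over the four vertices. Each edge is counted twice, so (11) yields $\|EU_0\|_F^2\ge8$.

Both columns of $U_0$ must therefore lie in the range of $E^\top$. The six rows of $U_0$ are then the pairwise differences of four points in the plane, and they all have the same positive length. Four equidistant points do not exist in the plane. So the core is empty for all sufficiently small $\delta$.

**General $k$.** Add $k-2$ new coordinate vectors, each held by three new clients. A subspace in the core must contain each of these vectors, since otherwise its three holders block. The subspace is therefore the direct sum of their span and a plane in the original $\mathbb R^6$. Three of the original clients block it. $\blacksquare$

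## VI. Conclusion

A single PCA model can serve arbitrarily heterogeneous devices nearly as well as any coalition could serve itself with its share of the dimensions. An overhead of $\sqrt{2k}$ dimensions suffices for any number of devices, and local search on the Grassmann manifold finds such a model. Some overhead is unavoidable.

We have not determined the smallest possible overhead. In particular, we do not know whether a constant number of spare dimensions is enough. The polynomial in Theorem 1 also has high degree, and we have not evaluated FedPS experimentally.
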